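# Universal Approximation Thresholds of Restricted Boltzmann Machines with Arbitrary Hidden Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restricted Boltzmann machine on $n$ visible units with $q$ states each can approximate every distribution only if it has at least $q^n-1$ parameters and at least $q^{n-1}$ joint hidden states. We show that, for every fixed $q$, these two counts govern the threshold for all hidden alphabets. Passing both by a factor $1+o(1)$ is sufficient outside one crossover window. Inside the window, a factor $O(\log n)$ on the parameter count is sufficient. Machines with equal hidden alphabets never meet the window at their threshold, and for them the result is a dichotomy: one hidden unit needs $\Theta(n)$ times more parameters than the dimension of the simplex, whereas any number from two upward needs only $1+o(1)$ times that dimension. This answers asymptotically a question of Montúfar and Morton. The proof places an e-flat family in the closure of the curved visible model by making the hidden units cancel one another at large weights. Every strictly positive distribution is then represented exactly.

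**Keywords:** restricted Boltzmann machine; product of experts; universal approximation; exponential family; mixture model; nonnegative tensor rank.

## 1. Introduction

The part of the generalization error that no amount of data can remove is the divergence from the true distribution to the model class. It vanishes for all targets precisely when the class is a universal approximator. For an exponential family on a finite set, dimension alone decides whether this happens. Hidden variables make the visible model curved, and a model of full dimension can then miss much of the probability simplex.

Discrete restricted Boltzmann machines (RBMs) [1–3] show this clearly. Such a machine has $n$ visible units with $q$ states each, and hidden units with $k_1\ge\dots\ge k_m\ge2$ states. Its visible distribution is a product of $m$ experts [4], the $j$-th being a mixture of $k_j$ product distributions. The family runs from the naive Bayes model ($m=1$) to the ordinary RBM (all units binary). Write

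$$N=n(q-1),\qquad S=\sum_{j\ge1}(k_j-1),\qquad L=\prod_{j\ge2}k_j .$$

Counting parameters and counting joint hidden states give two necessary conditions for universality:

$$(S+1)(N+1)\ge q^n, \tag{P}$$

$$k_1L\ge q^{n-1}. \tag{H}$$

Montúfar and Morton [3] proved that $S+1\ge q^{n-1}$ is sufficient, and asked for the smallest universal machine. Their condition exceeds (P) by a factor of order $n$. For $m=1$ this factor is unavoidable [5]. Two questions follow.

- **(Q1)** How many experts are needed before the factor of order $n$ disappears?
- **(Q2)** For unequal hidden alphabets, do (P) and (H) together determine the threshold?

We answer the first question completely in the limit $n\to\infty$. We answer the second with sharp constants outside a crossover window, and up to a logarithm inside it.

Most earlier work concerns binary units, for which the sufficient number of hidden units was lowered from about $2^n$ [6, 7] to $2^{n-1}-1$ [8], and then by Montúfar and Rauh to about $2^{n+1}\log n/n$ [9]; see the review [10]. A separate line of work computes the dimension of these models [11–13]. From it we take the large-weight, or tropical, limit and the linear space attached to a pattern of maximizing hidden states, due to Draisma [11] and to Cueto, Morton and Sturmfels [12]. Full rank of that space gives only full dimension. Our task is to obtain full rank from units whose leading terms also cancel. The contributions are as follows.

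**(i) Two experts suffice.** For every $m\ge2$, a machine with $m$ hidden units of $k$ states becomes universal at

$$m(k-1)=(1+o(1))\,\frac{q^n}{n(q-1)},$$

uniformly in $m$ and $k$ (Corollary 1). No covering code is used, and $q$ need not be a prime power.

**(ii) Three regimes for unequal alphabets.** The regime is set by $L$, the number of joint states of all units but the largest (Theorem 2). For $L=o(n/\log n)$, condition (H) is asymptotically exact. Thus one additional binary unit halves the number of components that a universal mixture needs. For $\log L\gg\log^2n$, condition (P) is asymptotically exact. In between, we determine the threshold only up to a factor $O(\log n)$.

**(iii) An e-flat limit that supplies the proofs.** When the leading terms of the hidden units cancel, the closure of the model contains an entire exponential family. If that family has full dimension, every strictly positive distribution is attained at finite weights (Theorem 1).

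Section 2 fixes notation and recalls the necessary conditions. Section 3 constructs the e-flat limit and derives a covering criterion from it. Section 4 gives the constructions and the main theorem. Section 5 offers two other readings of the result, and Section 6 lists what remains open.

## 2. Preliminaries

### 2.1 Notation

The integer $q\ge2$ is fixed and $X=\mathbb Z_q^n$. Asymptotic statements refer to $n\to\infty$, with constants depending only on $q$ and the accuracy parameter. We write $[k]=\{1,\dots,k\}$ and $t_+=\max(t,0)$, and $|z|$ denotes the number of nonzero symbols of a word $z$.

A function on a finite product set is *additive* if it has the form $\sum_i a_i(x_i)$. The additive functions on $X$ form a space of dimension $N+1$. A *$k$-piece function* is a maximum of at most $k$ additive functions. The sum of a $k$-piece and a $k'$-piece function is a $kk'$-piece function.

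### 2.2 Discrete restricted Boltzmann machines

The model $\mathcal M=\mathcal M(k_1,\dots,k_m)$ consists of the distributions $Q\propto e^F$ on $X$ with

$$F=a_0+\sum_{j=1}^m\log\sum_{h=1}^{k_j}e^{a_{j,h}},\qquad a_0,\ a_{j,h}\text{ additive}. \tag{1}$$

It is *universal* if it is dense in the simplex, and *exact* if it contains every strictly positive distribution. Exactness implies universality. A family $\{Q\propto we^f:f\in\mathcal V\}$, with $w>0$ and $\mathcal V$ a linear space of functions, is an exponential, or *e-flat*, family [14].

### 2.3 The two counting bounds

The following is known [3, 5]; we include the short argument.

**Proposition 1.** *A universal model satisfies (P) and (H).*

*Proof.* In (1), one state of each unit can be absorbed into $a_0$, and normalization removes a constant. Hence $\mathcal M$ is a semialgebraic set of dimension at most $(S+1)(N+1)-1$. Its closure has the same dimension, which gives (P).

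Every member of $\mathcal M$ is a mixture of $k_1L$ product distributions, and the set of such mixtures is compact. A product distribution supported in $\{x:\sum_ix_i=0\}$ is a point mass. The uniform distribution on this set therefore needs $q^{n-1}$ components, which gives (H). ∎

## 3. An e-flat family in the closure of the model

### 3.1 Statement and proof

Fix additive functions $a_{j,h}$ and put $\varphi_j=\max_ha_{j,h}$. States that a construction does not use are set to very negative constants. The *cell* $C_{j,h}$ is the set on which $a_{j,h}=\varphi_j$. A state is *clean* if its cell meets no other cell of the same unit. Let

$$\mathcal V=\operatorname{span}\{\mathbf 1_{C_{j,h}}u:\ (j,h)\text{ clean},\ u\text{ additive}\}.$$

**Theorem 1 (e-flat limit).** *Suppose that $\sum_j\varphi_j$ is additive. Then, for some $w>0$, the closure of $\mathcal M$ contains $\{Q\propto we^f:f\in\mathcal V\}$. If $\mathcal V=\mathbb R^X$, then $\mathcal M$ is exact.*

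Large weights freeze the cells, so that the model becomes linear in the remaining perturbations. The hypothesis ensures that these large weights leave no trace in the visible distribution.

*Proof.* In (1), take $a_0=-t\sum_j\varphi_j$ and replace $a_{j,h}$ by $ta_{j,h}+u_{j,h}$. Here $u_{j,h}$ is additive, and is zero unless the state is clean. Call the result $F_t(u)$. Let $w(x)$ be the product over $j$ of the number of maximizing states of unit $j$ at $x$. Since $X$ is finite,

$$F_t(u)\longrightarrow\log w+\sum_{j,h}\mathbf 1_{C_{j,h}}u_{j,h}\qquad(t\to\infty), \tag{2}$$

uniformly for $u$ in bounded sets. This proves the first claim.

If $\mathcal V=\mathbb R^X$, the linear map $u\mapsto\sum\mathbf 1_{C_{j,h}}u_{j,h}$ has a linear right inverse $\sigma$. Fix $f_0\in\mathbb R^X$. The continuous maps $G_t(f)=F_t(\sigma(f-\log w))$ converge uniformly to the identity on the closed unit ball around $f_0$. For large $t$, the map $f\mapsto f_0+f-G_t(f)$ sends this ball into itself. Brouwer's theorem gives a fixed point, at which $G_t(f)=f_0$. ∎

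*Remark (Exact representation).* The corresponding exactness question for deep belief networks is treated by Smirnov [15].

### 3.2 Tiles

Let $\varphi$ be a function on a finite product set. A nonempty subset $T$ is a *$\varphi$-tile* if

- **(T1)** $T$ is the set of maximizers of $\varphi+g$ for some additive $g$;
- **(T2)** every function on $T$ is the restriction of an additive function.

By triangularity, (T2) holds if the points of $T$ can be ordered so that each has, in some coordinate, a symbol that no earlier point has there.

Singletons are tiles. So is any nonempty subset $T'$ of a tile $T$: add to $g$ a small positive multiple of an additive function equal to $0$ on $T'$ and $-1$ on $T\setminus T'$. Hence a cover by tiles can be refined to a partition into tiles.

**Lemma 1.** *If $X$ is covered by $k$ $\varphi$-tiles, then $-\varphi$ is a maximum of at most $k$ additive functions whose states are all clean and give $\mathcal V=\mathbb R^X$. Consequently, if $k\le k_1$ and $\varphi=\sum_{j\ge2}\varphi_j$ with each $\varphi_j$ a $k_j$-piece function, then $\mathcal M$ is exact.*

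*Proof.* Pass to a partition. For each tile $T$, take $g_T$ from (T1) and set $a_T=g_T-\max(\varphi+g_T)$. Then $a_T\le-\varphi$, with equality exactly on $T$. So $\max_Ta_T=-\varphi$, and the cells are the tiles. By (T2), $\mathcal V=\mathbb R^X$. The last claim follows from Theorem 1. ∎

*Remark (Relation to S-sets).* For $\varphi=0$, tiles are the S-sets of the independence model used in [5]. They have at most $q$ points, which is why a single mixture is inefficient. The other units serve to enlarge the tiles.

To verify (T1), we often describe $g$ by charging a price for each change of a symbol away from a base word. To *forbid* a change is to charge a sufficiently large price.

## 4. Constructions and the threshold

### 4.1 Attaining the state count

We need tiles with nearly $qL$ points, that is, a whole line for each joint state of the auxiliary units. We first treat that state as if it were visible.

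**Lemma 2 (One line per state).** *For $\delta\in(0,1)$ there is $C_1$ such that the following holds for large $n$. Let $H=[r_1]\times\dots\times[r_\mu]$ with $|H|\le n$. Let $s=\lceil C_1\log n\rceil$, and let $V=\mathbb Z_q^{n'}$ with $n'\ge2s|H|$. There is a function*

$$B(h,v)=\sum_{j=1}^\mu B_j(h_j,v),\qquad B_j(a,\cdot)\text{ additive},$$

*such that $H\times V$ is covered by at most $(1+\delta)|V|/q$ $B$-tiles.*

*Proof.* Give each $h\in H$ its own block $v_h$ of $2s$ coordinates, and put

$$B_j(a,v)=\sum_{h':\,h'_j=a}|v_{h'}|.$$

The coefficient of $|v_{h'}|$ in $B(h,v)$ is $\mu$ if $h'=h$, and at most $\mu-1$ otherwise.

Write a block as $(\pi,\omega)$, with both halves indexed by $\mathbb Z_s$, and let $\iota(\pi)=\sum_{i:\pi_i\ne0}i\in\mathbb Z_s$. The block space is partitioned into *lines* of $q$ points, each obtained by letting $\omega_{\iota(\pi)}$ vary. A *foot* of a line is obtained by setting $\omega_{\iota(\pi)}$ to zero and also setting one nonzero symbol of $\pi$ to zero. A line thus has $|\pi|$ feet.

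*The tiles.* Let $y\in V$ and $\emptyset\ne H'\subseteq H$. For each $h\in H'$, let $\ell_h$ be a line with foot $y_h$. We claim that

$$T=\{(h,v):\ h\in H',\ v_h\in\ell_h,\ v=y\text{ outside block }h\} \tag{3}$$

is a tile.

Subtract $B(h,y)$, which is additive in $h$. In each block $h'\in H'$, charge $\mu-\frac12$ for restoring the deleted symbol of $\pi$. Charge $\mu$ for making the varying coordinate of $\ell_{h'}$ nonzero. Forbid all other changes of $y$. When $h=h'$, the two permitted changes have net gains $\frac12$ and $0$. When $h\neq h'$, both have negative net gain. The maximum is therefore $\frac12$, attained exactly on $T$.

For (T2), list the lines one after another, starting each with the point whose varying coordinate is zero.

*A fractional assignment of lines to feet.* Choose $\eta\in(0,\frac12)$ with $(1+\eta)/(1-\eta)^2\le1+\delta/2$. Call a block value $(\pi',\omega)$ *regular* if

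$$|\pi'|\ge(1-\eta)\frac{(q-1)s}{q},\qquad \#\{i:\pi'_i=0=\omega_{i+d}\}\le(1+\eta)\frac{s}{q^2}\quad\text{for all }d\in\mathbb Z_s .$$

By Hoeffding's inequality, the irregular fraction is at most $(s+1)e^{-2\eta^2s/q^4}$.

Call a line regular if it has a foot and all its feet are regular. A block value is a foot of at most $qs$ lines. So the fraction of block values lying in irregular lines is at most

$$q^{-s}+q^2s(s+1)e^{-2\eta^2s/q^4}. \tag{4}$$

Let each regular line spread unit weight equally over its feet, of which it has at least $s/4$. A value $(\pi',\omega)$ is a foot of exactly $q-1$ lines for each $i$ with $\pi'_i=0=\omega_{i+\iota(\pi')}$. Each of these lines has $|\pi'|+1$ feet. Hence every foot receives total weight at most

$$\rho:=\frac{1+\eta}{(1-\eta)q}.$$

*Rounding.* Keep each $y\in V$ independently with probability $\rho'=\rho/(1-\eta)<1$. Fix $h$ and the coordinates outside block $h$, so that block values are identified with words of $V$. Call a regular line *served* if at least a fraction $\rho$ of its feet are kept. Since $\rho'-\rho\ge\eta/q$, a regular line fails to be served with probability at most

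$$e^{-\eta^2s/(2q^2)}. \tag{5}$$

Any $t$ served lines put weight at least $\rho t$ on kept feet, so they have at least $t$ kept feet between them. By Hall's theorem, the served lines can be assigned distinct kept feet.

Do this for every $h$ and every value of the outside coordinates. Each kept $y$ receives at most one line per $h$, and so defines at most one tile (3). Cover the remaining points by singletons. For large $C_1$, the sum of (4) and (5) is at most $n^{-2}$. The expected number of tiles is then at most

$$\rho'|V|+n^{-2}|H||V|\le(1+\delta)|V|/q .$$

Some outcome attains this bound. ∎

The next lemma makes a hidden state visible at a negligible cost, whatever the arithmetic relation between $q$ and the hidden alphabet.

**Lemma 3 (Selector).** *Let $2\le r\le n^{1/10}$, $b=\lceil n^{4/5}\rceil$ and $Y=(\mathbb Z_q^b)^r$. Put*

$$\psi(z)=\max_{a\in[r]}\big(|z_a|+\theta_a\big),\qquad\theta_a=\frac a{8r},$$

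*and let $h(z)$ be the unique maximizing index. Then $Y$ is covered by at most $(1+O(n^{-1/10}))|Y|/r$ $\psi$-tiles, on each of which $h(\cdot)$ is injective.*

*Proof.* In $\mathbb Z_q^b$, let $U_\tau$ be the set of words with exactly $\tau$ nonzero symbols, and $W_\tau$ the set of words with fewer. Say that $y$ lies below $z$ if it arises from $z$ by setting symbols to zero. The largest binomial probability satisfies

$$p:=\max_\tau|U_\tau|/q^b=O(n^{-2/5}).$$

We use only the levels $\tau\le b$ with $|W_\tau|\ge n^{1/10}pq^b$. For these,

$$d_\tau:=\lfloor|W_\tau|/|U_\tau|\rfloor\ge(1-n^{-1/10})|W_\tau|/|U_\tau| .$$

Let each word of $W_\tau$ spread unit weight equally over the words of $U_\tau$ above it. By symmetry, each word of $U_\tau$ receives weight $|W_\tau|/|U_\tau|$. By Hall's theorem, each $z\in U_\tau$ can therefore be made the sole *owner* of $d_\tau$ words of $W_\tau$ below it. Colour these words with the $d_\tau$ distinct residues modulo $d_\tau$, and colour unowned words arbitrarily.

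Choose a residue that is the colour sum of at most $|W_\tau|^r/d_\tau$ tuples $y\in W_\tau^r$. For each such $y$, let $T(y)$ consist of the tuples obtained by replacing one owned entry $y_a$ by its owner. These sets cover every tuple with one entry in $U_\tau$ and all others in $W_\tau$, because that entry owns a word of every colour.

Each nonempty $T(y)$ is a tile. In an owned entry $a$, permit only the $\tau-|y_a|$ changes that lead to the owner, and charge

$$\frac{\theta_a+1/2}{\tau-|y_a|}\in(0,1)$$

for each. Forbid all other changes. The $a$-th piece of $\psi$ is then maximized uniquely by making all permitted changes in entry $a$ and no others, with value $\tau-\frac12$. The piece of an unowned entry has value at most $\tau-\frac78$. This proves (T1). The points of $T(y)$ differ from $y$ in distinct entries, which gives (T2). The point with entry $a$ replaced has $h=a$, so $h$ is injective on $T(y)$.

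The quantity $r\sum_\tau|W_\tau|^{r-1}|U_\tau|$ counts tuples with a unique heaviest entry, so it is at most $|Y|$. We have therefore used at most $(1+O(n^{-1/10}))|Y|/r$ tiles.

The unused levels form an initial segment. Hence an uncovered tuple either has two entries at the same level, or has its first entry at an unused level. The uncovered fraction is at most

$$r^2p+(n^{1/10}+1)p=O(n^{-1/5}).$$

This is $O(n^{-1/10})/r$, and singletons complete the cover. ∎

**Proposition 2.** *For $\varepsilon\in(0,1)$ there is $c>0$ such that, for large $n$, the conditions $L\le cn/\log n$ and $k_1L\ge(1+\varepsilon)q^{n-1}$ imply that $\mathcal M$ is exact. The conclusion persists if states or units are added.*

*Proof.* Among $k_2,\dots,k_m$, replace each $k_j>n^{1/10}$ by ten factors $\lfloor k_j^{1/10}\rfloor$. There are at most ten such $j$. We obtain factors $r_1,\dots,r_\mu\in[2,n^{1/10}]$, with $\mu\le\log_2n$, whose product is at most $L$ and at least $(1-o(1))L$. By Section 2.1, the units $2,\dots,m$ can realize any sum of $r_j$-piece functions.

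Write $X=Y_1\times\dots\times Y_\mu\times V$, where $Y_j$ is the selector of Lemma 3 for $r_j$, with function $\psi_j$. The selectors occupy $o(n)$ coordinates. For small $c$, Lemma 2 therefore applies to $V$ with $\delta=\varepsilon/2$. Put

$$\varphi(z,v)=\sum_{j=1}^\mu\max_{a\in[r_j]}\Big[\Lambda\Big(|z_{j,a}|+\frac a{8r_j}\Big)+B_j(a,v)\Big].$$

For large $\Lambda$, this equals $\Lambda\sum_j\psi_j(z_j)+B(h(z),v)$, where $h(z)=(h(z_1),\dots,h(z_\mu))$.

Take selector tiles $T_j$ and a $B$-tile $T$, with functions $g_j$ and $g$ from (T1). We claim that

$$\widetilde T=\{(z,v):\ z_j\in T_j\text{ for all }j,\ (h(z),v)\in T\}$$

is a $\varphi$-tile whenever it is nonempty.

On $\prod_jT_j\times V$, the map $(z,v)\mapsto(h(z),v)$ is injective. By (T2) for the $T_j$, it pulls every additive function on $H\times V$ back to the restriction of an additive function on $X$. Together with (T2) for $T$, this gives (T2) for $\widetilde T$.

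Let $\tilde g$ be such an additive extension of the pullback of $g$. For large $\Lambda$, the maximizers of $\varphi+\Lambda\sum_jg_j+\tilde g$ lie in $\prod_jT_j\times V$, and there they form exactly $\widetilde T$. One value of $\Lambda$ serves all of the finitely many choices of tiles.

These tiles cover $X$. Their number is at most

$$(1+O(n^{-1/10}))^\mu\,\frac{1+\varepsilon/2}{1-o(1)}\,\frac{q^{n-1}}L\le k_1 .$$

Lemma 1 applies. Additional states and units can be left unused. ∎

### 4.2 Attaining the parameter count with one large unit

Here we need tiles with nearly $N$ points. A tile will contain the single-symbol changes of a base word, each accompanied by a small shift of $O(\log n)$ counters. Some counters make the changes mutually exclusive. The others record which change was made, through a weighted checksum in the manner of Varshamov and Tenengolts [16].

**Proposition 3.** *For $\delta\in(0,1)$ and large $n$, there are $D=O(\log^2n)$ additive functions $b_1,\dots,b_D$ such that $X$ is covered by at most $(1+\delta)q^n/N$ tiles of $\varphi=\sum_i(b_i)_+$.*

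*Proof.* Let $r=\lceil\log_2(nq)\rceil+1$. Introduce *sorting counters* indexed by $j\in[r]$. Introduce *label counters* indexed by $(\alpha,\beta,j)$, where $\alpha\ne\beta$ are symbols and $0\le j<r$. There are $J=O(\log n)$ counters in all.

Let $M$ be the least power of $q$ with $M\ge4J/\delta$. Each counter $G$ occupies $\log_qM$ coordinates, read in base $q$ as an integer $\zeta_G\in\{0,\dots,M-1\}$. This integer is an additive function. The remaining $n'=n-o(n)$ coordinates form a word $v$. Put $N'=n'(q-1)$.

Choose distinct vectors $c_1,\dots,c_{n'}\in\{\pm1\}^r$ with first entry $+1$, so that $c_i\ne\pm c_{i'}$ for $i\ne i'$. Choose a bijection

$$\nu:[n']\times(\mathbb Z_q\setminus\{0\})\to\{0,\dots,N'-1\},$$

with binary digits $\nu_j$. Define the additive functions

$$\gamma_j(v)=\sum_ic_{ij}v_i,\qquad\gamma_{\alpha,\beta,j}(v)=\sum_i\nu_j(i,\beta-\alpha)\big(\mathbf 1\{v_i=\beta\}-\mathbf 1\{v_i=\alpha\}\big).$$

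In the first sum, symbols are read as the integers $0,\dots,q-1$. With $\lambda=4nJ$ and $\Lambda$ sufficiently large, set

$$\varphi(\zeta,v)=-\Lambda\sum_G\zeta_G^2+\lambda\sum_{G\text{ sorting}}\zeta_G\gamma_G(v)+\sum_{G\text{ label}}\zeta_G\gamma_G(v). \tag{6}$$

*The form of $\varphi$.* On the set $\{\zeta_G=z\}$, the terms of (6) belonging to $G$ agree with an additive function. Add one large constant, independent of $z$, to make it positive. Then subtract a large multiple of the number of coordinates of $G$ that disagree with $z$, so that it becomes negative off this set. Summing positive parts over $z$ and $G$ gives (6) up to a constant, with $D=JM=O(\log^2n)$ terms.

*The tiles.* Fix $y\in\mathbb Z_q^{n'}$ and an offset $o\in\{-1,\dots,M-1\}^J$. A *move* $t=(i,\beta)$, with $\beta\ne y_i$, replaces $y_i$ by $\beta$ and produces a word $y^t$. Write $\Delta_G(v)=\gamma_G(v)-\gamma_G(y)$.

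For a sorting counter, $\Delta_j(y^t)=c_{ij}(\beta-y_i)$ is a nonzero integer. Put $e_j(t)=1$ if it is positive, and $e_j(t)=0$ otherwise.

For a label counter, $\Delta_G(y^t)=2$ when $G=(y_i,\beta,j)$ and $\nu_j(i,\beta-y_i)=1$. In every other case, $\Delta_G(y^t)\le1$. Put $e_G(t)=1$ in the first case, and $e_G(t)=0$ otherwise.

We claim that

$$T(y,o)=X\cap\{(o+e(t),\,y^t):\ t\text{ a move}\}$$

is a tile if it is nonempty. Property (T2) holds because only the point of the move $(i,\beta)$ has $v_i=\beta$.

For (T1), let the counters range temporarily over $\{-1,\dots,M\}$, and write $\zeta=o+e$. Up to an affine function of $\zeta$ and an additive function of $v$, expression (6) equals

$$-\Lambda\sum_Ge_G(e_G-1)+\lambda\sum_{G\text{ sorting}}\big(e_G-\tfrac12\big)\Delta_G(v)+\sum_{G\text{ label}}e_G\big(\Delta_G(v)-\tfrac32\big).$$

For large $\Lambda$, uniformly in $y$, $o$ and $v$, every maximizing $e$ lies in $\{0,1\}^J$. The maximum over $e$ is

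$$\Psi(v)=\frac\lambda2\sum_{G\text{ sorting}}|\Delta_G(v)|+\sum_{G\text{ label}}\big(\Delta_G(v)-\tfrac32\big)_+ .$$

At $v=y^t$ it is attained only by $e=e(t)$.

Charge $\Psi(y^t)-1$ for the move $t$. The net value is $0$ at $y$ and $1$ at every $y^t$. Now suppose that $v$ differs from $y$ in at least two coordinates. The increment $\Delta_G(v)$ is the sum of the increments of the individual moves. Since $c_i\ne\pm c_{i'}$, two of these have opposite signs in some sorting counter. The triangle inequality therefore loses at least $2$ in that counter, and the net value at $v$ is at most

$$-\lambda+2nJ+n<0 .$$

The maximizers on the enlarged space are thus exactly the points $(o+e(t),y^t)$. If any of them lie in $X$, those are the maximizers on $X$. This proves the claim.

*The cover.* Define the checksum

$$\chi(\zeta)=\sum_{(\alpha,\beta,j)}2^j\zeta_{\alpha,\beta,j}\pmod{N'} .$$

For $t=(i,\beta)$ we have $\chi(o+e(t))=\chi(o)+\nu(i,\beta-y_i)$. Choose a residue $\kappa$ taken by at most $(M+1)^J/N'$ offsets. Use the tiles $T(y,o)$ for all $y$ and all $o$ with $\chi(o)=\kappa$.

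Given $(\zeta,v)\in X$, find $(i,d)$ with $\nu(i,d)\equiv\chi(\zeta)-\kappa$. Obtain $y$ from $v$ by replacing $v_i$ with $v_i-d$, and put $t=(i,v_i)$ and $o=\zeta-e(t)$. Then $o$ is an allowed offset, $\chi(o)=\kappa$, and $(\zeta,v)\in T(y,o)$. The chosen tiles therefore cover $X$. Their number is at most

$$\frac{q^{n'}(M+1)^J}{N'}=\frac{q^n}{N'}\Big(1+\frac1M\Big)^J\le e^{\delta/4}\frac{q^n}{N'}\le(1+\delta)\frac{q^n}N .\qquad∎$$

### 4.3 Sharing the parameters among several units

When no unit is large enough to hold all the tiles, the work must be divided. Large units can take whole slices of $X$. Small units need another construction.

Call an additive function a *bump* if it vanishes nowhere, and call the set where it is positive its *support*. Suppose a unit has one zero state, and its other states are bumps with disjoint supports. Then its maximum is the sum of their positive parts. These states are clean, and their cells are the supports.

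**Lemma 4 (Staircases).** *On $\mathbb Z_q^n$ there are $(1+o(1))q^n/N$ bumps with the following properties.*

1. *Each support meets $O(n^3)$ of the other supports.*
2. *The products of support indicators with additive functions span $\mathbb R^X$.*
3. *The sum of their positive parts can be completed to any sufficiently large constant by the positive parts of $O(n^2)$ further bumps with disjoint supports.*

*Proof.* Let $M$ be the least power of $q$ with $M\ge n^2$. Read $\log_qM$ coordinates as an integer $\zeta\in\{0,\dots,M-1\}$, and the remaining $n'$ as a word $v$. Define $N'$ and $\nu$ as in Proposition 3. For $y\in\mathbb Z_q^{n'}$ and $0\le l<\lceil M/N'\rceil$, put

$$a_{y,l}(\zeta,v)=4M+\tfrac12-\zeta-\sum_{i:\,v_i\ne y_i}\big(4M-lN'-\nu(i,v_i-y_i)\big).$$

These functions take half-integer values, so they are bumps. There are $q^{n'}\lceil M/N'\rceil=(1+o(1))q^n/N$ of them.

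Each summand is at least $2M+1$. So on the support, $v$ differs from $y$ in at most one coordinate. This gives property 1.

For $\beta\ne y_i$, the product of the support indicator with $\mathbf 1\{v_i=\beta\}$ is the indicator of

$$v=y^{(i,\beta)},\qquad\zeta\le lN'+\nu(i,\beta-y_i).$$

For each fixed $v$, every threshold $0,\dots,M-1$ occurs as $l$ and the neighbour $y$ vary. Taking differences gives property 2.

The sum of all positive parts is invariant under translations of $v$, so it depends only on $\zeta$. One further bump for each value of $\zeta$ gives property 3. ∎

**Proposition 4.** *Let $\varepsilon\in(0,1)$ and $R=\sum_{j\ge2}(k_j-1)$. For large $n$, the conditions $R\ge q^n/n^2$ and $S\ge(1+\varepsilon)q^n/N$ imply that $\mathcal M$ is exact.*

*Proof.* Fixing the first $\lceil6\log_qn\rceil$ coordinates divides $X$ into $A=\Theta(n^6)$ slices. Any additive function on a slice extends to an additive function that is negative off the slice. Give every unit a zero state, leaving $S$ spare states. Each spare state that we use will be such an extension. Put

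$$K=\Big\lceil(1+\varepsilon/2)\frac{q^n}{AN}\Big\rceil .$$

A slice can be served in either of two ways.

**(a) By one unit.** At most $K$ *main* states of a single unit carry the functions supplied by Proposition 3 and Lemma 1 for that slice, all raised by one large constant. *Helper* states in other units produce $\sum_{i\le D}(b_i)_+$.

Any $D2^D$ spare states suffice as helpers. Either $D$ different units can each carry one $b_i$, or a single unit can carry all nonempty partial sums of the $b_i$.

**(b) By staircases.** At most $K$ main states carry the bumps of Lemma 4, with intersecting supports placed in different units. The $O(n^2)$ completing bumps are the helpers, and are placed in units that have no main state for this slice.

In both cases, the main states are clean and contribute to $\mathcal V$ all functions supported on the slice. Moreover, $\sum_j\varphi_j$ can be made equal on the slice to any sufficiently large constant. We choose the same constant on every slice. By Theorem 1, it remains only to allocate the states.

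Each slice needs at most $E=e^{O(\log^2n)}$ helpers. Divide the units into two groups, each with at least $\min(R,S/3)\ge AE$ spare states. If $k_1-1\ge S/3$, let the first group consist of unit 1. Otherwise, add units to it until it first has $S/3$ spare states. Reserve $AE$ states in each group and call the remaining spare states *free*. Every slice will take its main states from one group and its helpers from the reserve of the other.

A unit with at least $nK$ free states serves slices by method (a). It wastes at most a fraction $1/n$ of those states.

In each group, pool the other units and place staircase bumps one at a time. A bump is barred from $O(n^3)$ of these units, which hold $O(n^4K)$ free states in total. Placement can therefore continue until only $O(n^4K)$ free states remain. Discarding an unfinished slice wastes at most $K$ more.

Since $K=O(S/n^6)$, the total loss is at most

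$$2AE+S/n+O(n^4K)=o(S).$$

Finally, $AK\le(1+\varepsilon/2)q^n/N+A$, which for large $n$ is less than $S$ minus this loss. All slices can be served. ∎

### 4.4 Three regimes of the threshold

**Theorem 2 (Universal approximation threshold).** *Fix $q\ge2$ and $\varepsilon\in(0,1)$. There are $c,C>0$ such that the following holds for all large $n$, all $m\ge1$ and all $k_1\ge\dots\ge k_m\ge2$. If (P) or (H) fails, then $\mathcal M$ is not universal. In each of the following cases, $\mathcal M$ contains every strictly positive distribution.*

- **(R1) State-limited:** $L\le cn/\log n$ and $k_1L\ge(1+\varepsilon)q^{n-1}$.
- **(R2) Crossover:** $cn/\log n<L<e^{C\log^2n}$ and $(S+1)(N+1)\ge Cq^n\log n$.
- **(R3) Parameter-limited:** $L\ge e^{C\log^2n}$ and $(S+1)(N+1)\ge(1+\varepsilon)q^n$.

*Proof.* Necessity is Proposition 1, and (R1) is Proposition 2.

(R3) For large $n$, we have $S\ge(1+\varepsilon/2)q^n/N$. If $R\ge q^n/n^2$, apply Proposition 4. Otherwise,

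$$k_1=S+1-R\ge(1+\varepsilon/4)q^n/N .$$

Take $\varphi$ from Proposition 3 with $\delta=\varepsilon/4$. Unit $j$ can realize a sum of $\lfloor\log_2k_j\rfloor\ge\frac12\log_2k_j$ positive parts. For large $C$, the units $2,\dots,m$ can therefore realize all $D=O(\log^2n)$ of them. Lemma 1 applies.

(R2) Put $L_0=cn/\log n$. Delete states from the units $2,\dots,m$ one at a time, discarding a unit when it has one state left. Each deletion divides the product by at most $2$, so the product eventually lands in $[L_0/2,L_0]$.

Since $R\le L<e^{C\log^2n}$, the hypothesis gives $k_1\ge(C-o(1))q^n\log n/N$. This is at least $4q^{n-1}/L_0$ when $C$ is large. Proposition 2 applies. ∎

**Corollary 1 (Equal hidden alphabets).** *Let $m^*(n,k)$ be the least number of $k$-state hidden units that gives a universal model. Then $m^*(n,k)=1$ if $k\ge q^{n-1}$. For $2\le k<q^{n-1}$,*

$$m^*(n,k)=\max\left\{2,\ \left\lceil(1+o(1))\,\frac{q^n}{(k-1)\,n\,(q-1)}\right\rceil\right\},$$

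*where the $o(1)$ is uniform in $k$.*

*Proof.* The $q^{n-1}$ lines in one coordinate direction are tiles for $\varphi=0$. Thus one unit with $q^{n-1}$ states suffices, and by (H) one smaller unit does not. For $m\ge2$, we have $R\ge S/2$. Proposition 4 then gives the upper bound, and (P) gives the lower bound. ∎

*Remark (Size of the crossover window).* Regime (R2) involves one exponentially large unit together with at most $O(\log^2n)$ others. For $m=2$ its upper edge can be lowered. The terms of (6) for one counter form an $M$-piece function, so $k_2\ge M^J=n^{O(\log\log n)}$ already makes $k_1\ge(1+\varepsilon)q^n/N$ sufficient.

## 5. Two interpretations

### 5.1 Entrywise factorization of positive tensors

An unnormalized mixture of $k$ product distributions is a tensor of nonnegative rank at most $k$. Some positive $q\times\dots\times q$ tensors of order $n$ have nonnegative rank $q^{n-1}$. By Proposition 4, every such tensor is nevertheless the entrywise product of two positive tensors, each of nonnegative rank at most

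$$(1+o(1))\,\frac{q^n}{2n(q-1)} .$$

No smaller leading constant is possible. Proposition 2 describes the unbalanced case. When one factor is restricted to nonnegative rank $L=o(n/\log n)$, the worst-case rank required of the other is $(1+o(1))q^{n-1}/L$.

### 5.2 Maxout networks

If each log-sum-exp in (1) is replaced by a maximum, then (2) holds with equality for large $t$, without the term $\log w$. Under any sufficient condition of Theorem 2, every real function on $X$ is therefore an additive function plus a sum of maxout units of ranks $k_1,\dots,k_m$ on one-hot inputs. All output weights equal $+1$.

## 6. Discussion

For equal hidden alphabets, we have determined the size of the smallest universal discrete RBM to leading order. The excess of a naive Bayes model over its parameter count disappears as soon as there are two experts. For unequal alphabets, the threshold is set first by the number of joint hidden states and later by the number of parameters. In both regimes, the hidden units cancel at leading order and leave an e-flat family of full dimension. Several questions remain.

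**The crossover.** The two necessary conditions intersect at $L\approx n(q-1)/q$. We have not proved that they are sufficient there, even up to a constant factor. Our logarithmic loss arises in Lemma 2, where each joint state is given $\Theta(\log n)$ coordinates to make irregular blocks rare.

**Large or unequal visible alphabets.** All constants here depend on $q$. The proofs do not address fixed $n$ with $q\to\infty$, which includes entrywise factorization of nonnegative matrices.

**Finite sizes and weights.** The results are asymptotic, and the constructions use widely separated weight scales. We do not know the exact thresholds at finite $n$, or how they change when the weights are bounded.
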